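\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{enumitem}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Second Player Wins Connect-6 and Connect-8\\ on Large Boards of Even Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Connect-$k$ is the game of Connect-4 played with lines of length $k$, on a board with $w$ columns and $h$ rows. We prove that, for $k=6$ and $k=8$, the second player wins from the empty board whenever $h\geq k$ is even and $w\geq 4k+70$. The strategy is explicit and its proof uses no computation. To our knowledge, these are the first infinite families of rectangular boards on which Connect-$k$, for some $k\geq4$, is shown to have a winner.

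We also prove that the game is a draw for every $k\geq 8$ on every board of odd height. Hence Connect-8 is solved for all $w\geq102$ and $h\geq7$, and its outcome there depends only on the parity of $h$. Finally, we determine the winner of Maker-Breaker Connect-$k$, with Maker starting, for all $k\geq5$ and all boards. For these values of $k$, this answers a question raised in the study of poset positional games.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

\textbf{Alignment games.} In a positional game in the \emph{Maker-Maker} convention, two players take turns claiming elements of a board, and the first to own a whole winning set wins. In the \emph{Maker-Breaker} convention, only Maker tries to own a winning set, and Breaker wins by preventing it. A standard example is $k$-in-a-row, whose winning sets are the alignments of $k$ consecutive cells of a grid.

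By strategy stealing, the second player never has a winning strategy in a Maker-Maker game~\cite{HJ}. Beyond this fact little is known in general, and wins valid on all large boards are especially hard to establish: the winner has to attack in one place while answering threats everywhere else (see~\cite{Beck}). The game $k$-in-a-row is a draw on every rectangular board for $k\geq8$~\cite{Zetters}. For the long-standing cases $k=6$ and $k=7$, see~\cite{Czifra}.

\textbf{Adding gravity.} If a cell may only be claimed after the cell below it, then $k$-in-a-row becomes \emph{Connect-$k$}. A move may now harm the player who makes it, and strategy stealing fails. Allis~\cite{Allis} and Allen~\cite{Allen} found that the first player wins Connect-4 on the usual board, of width 7 and height 6. Computer search has settled finitely many other sizes, and all three outcomes occur~\cite{Tromp}.

The results we know of for unbounded sizes provide non-losing strategies. Allis~\cite{Allis} showed that the second player can at least draw Connect-4 when the height is even and the width is at most 6. Yamaguchi et al.~\cite{Yamaguchi} showed that Connect-4 is a draw on the infinite board. The mis\`ere game was solved by Steele and Larremore~\cite{Steele}, and Avadhanam and Jena~\cite{AJ} studied drawn positions on hypercubes with gravity.

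Bagan et al.~\cite{PPG} introduced \emph{poset positional games} as a common setting for such move restrictions. In their terms, Connect-$k$ is played on $w$ disjoint chains of height $h$. They proved that Maker, playing first, wins the Maker-Breaker version if $3\leq k\leq w$, $h>1$, and $w$ and $h$ are both odd~\cite[Section~4.1]{PPG}. They proposed boards of even size, and the Maker-Maker convention, as subjects for further study. The present paper addresses both, for Connect-$k$.

\subsection{Framework}

The cell in column $x$ and row $r$ is denoted by $(x,r)$, with rows numbered $1,\dots,h$ from the bottom. The first player is Alice and the second is Bob. A move puts a token in the lowest empty cell of a column. A \emph{line} is a set of $k$ consecutive cells in a horizontal, vertical or diagonal direction. Unless stated otherwise, the convention is Maker-Maker and the board is initially empty.

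It is convenient to let play continue until the board is full. The winner is then the player who completed a line first. The \emph{last player} is the one who places the final token: Bob if $wh$ is even, and Alice otherwise.

The \emph{level} of a column is the number of tokens in it. A player \emph{fills} a column by playing its top cell, and \emph{covers} a token of the opponent by immediately playing on top of it. A \emph{window} is a set of $k$ consecutive columns of the board. We write $[a,b]$ for the set of columns from $a$ to $b$.

\begin{remark}\label{rem:parity}
A diagonal line spans a window, and its cells in even rows occupy exactly the columns of one parity in that window.
\end{remark}

The next observation shows that, under gravity, some lines do not need to be blocked.

\begin{lemma}\label{lem:shadow}
Let $\ell$ be a line owned by one player. If every token of $\ell$ rests on a token of the opponent, then the opponent completed a line before $\ell$ was completed.
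\end{lemma}

\begin{proof}
The tokens directly below those of $\ell$ form a line, and each was played before the token resting on it.
\end{proof}

Our elementary moves go back to Allis~\cite{Allis}. Covering, pairing two playable cells, securing one of two odd cells, and completing a line by covering correspond to his rules \emph{claimeven}, \emph{baseinverse}, \emph{lowinverse} and \emph{aftereven}. Periodic arrangements of such local answers are used in~\cite{Yamaguchi}, and parity counts on chains in~\cite{PPG}.

\subsection{Exposition of the results}

In Section~\ref{sec:block}, we show that for $k\geq5$ the last player can block every line. This completes the solution of the Maker-Breaker game for $k\geq5$ when Maker starts. In Section~\ref{sec:odd}, we give a non-losing strategy to the other player as well, provided that $k\geq8$ and $h$ is odd.

Section~\ref{sec:even} contains the main result, Theorem~\ref{thm:main}: for $k\in\{6,8\}$, Bob wins if $h\geq k$ is even and $w\geq4k+70$. Thus gravity turns 8-in-a-row, a draw on every board, into a second player win on all large boards of even height.

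The idea is that Bob can take the initiative with his very first move. A single token in an empty region threatens to win by zugzwang, and Alice's only defence is to help fill that column. Bob uses this threat to obtain all the odd cells of seven columns of his choice. These columns support three diagonals, and Alice cannot stop all of them. Table~\ref{tab:results} collects the results.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Convention & Length & Board & Outcome\\ \hline\hline
Maker-Maker & $k\in\{6,8\}$ & $h\geq k$ even, $w\geq4k+70$ & Bob wins (Th.~\ref{thm:main})\\ \hline
Maker-Maker & $k\geq8$ & $h$ odd & draw (Th.~\ref{thm:odd})\\ \hline
Maker-Maker & $k\geq5$ & any & last player does not lose (Th.~\ref{thm:block})\\ \hline
Maker-Breaker & $k\geq5$ & $wh$ even & Breaker wins (Cor.~\ref{cor:MB})\\ \hline
\end{tabular}
\caption{Outcomes of Connect-$k$ proved in this paper. In the last row, Maker starts.}
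\label{tab:results}
\end{table}

\section{Blocking every line}\label{sec:block}

\begin{theorem}\label{thm:block}
For $k\geq5$, on every board, the last player has a strategy to claim a cell of every line.
\end{theorem}

\begin{proof}
Group the columns into \emph{couples} $\{1,2\},\{3,4\},\dots$, alternately of type~I and type~II. If $w$ is odd, column $w$ is left over. Every window contains a couple of each type.

If $wh$ is odd, the last player is Alice, and she opens with $(w,1)$. In all cases the opponent is now to move, and each couple, as well as the leftover column, has an even number of empty cells. The last player always answers in the same part of the board, using the first rule that applies:
\begin{enumerate}[noitemsep]
\item if the opponent has played the first token of a couple of type~I, claim its other bottom cell;
\item cover, if possible;
\item play in the other column of the couple.
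\end{enumerate}
By parity, an answer always exists. Every token of the opponent in rows $2,\dots,h-1$ is covered, so all vertical lines are blocked.

Suppose that $h$ is even. In a couple of type~II, the last player gets all cells in even rows. This blocks the horizontal lines in even rows. It also blocks the diagonals, since they cross such a couple in two consecutive rows. In a couple of type~I, the last player gets a bottom cell, together with rows $3,5,\dots,h-1$ of the column that is filled first. This blocks the horizontal lines in odd rows.

Suppose that $h$ is odd. In a couple of type~I, and in the leftover column, the last player gets a bottom cell and all cells in rows $3,5,\dots,h$. In a couple of type~II, the last player gets all even rows of the column that is filled first. Hence all horizontal lines are blocked. A diagonal crosses a couple of type~I in two consecutive rows, so it is blocked there unless these rows are 1 and 2. In that case, its cell in row 5 is four columns away from a column of type~I. This cell lies in a couple of type~I or in the leftover column, so it belongs to the last player.
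\end{proof}

\begin{corollary}\label{cor:MB}
Let $k\geq5$. Playing first, Maker wins Maker-Breaker Connect-$k$ if and only if $wh$ is odd, $w\geq k$ and $h\geq3$.
\end{corollary}

\begin{proof}
Sufficiency is the result of~\cite{PPG} quoted in the introduction. If $wh$ is even, Breaker wins by Theorem~\ref{thm:block}. If $w<k$, all lines are vertical, and Breaker wins by covering whenever possible. If $h=1$, he wins by pairing the two cells of each couple.
\end{proof}

Both statements fail for $k=4$, since Alice wins on the usual board.

\section{Boards of odd height}\label{sec:odd}

The player who is not last has a harder task, because that player can be forced to make moves that answer nothing. When $h$ is odd and $k\geq8$, these moves can be placed harmlessly.

\begin{theorem}\label{thm:odd}
For $k\geq8$, Connect-$k$ is a draw on every board of odd height.
\end{theorem}

\begin{proof}
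By Theorem~\ref{thm:block}, it suffices to give a non-losing strategy to the player $N$ who is not last. Note that the number of empty cells is even whenever $N$ is to move.

For each $i$, call the columns $6i+1$ and $6i+3$ \emph{twins}, call $6i+2$ and $6i+4$ twins, and pair the bottom cells of columns $6i+5$ and $6i+6$, each time provided that both columns exist. As $k\geq8$, every window contains two odd twins, two even twins, and a pair of bottom cells.

Initially, every column that has a twin is \emph{reserved}. When a reserved column becomes full, it stays reserved and its twin is released. The player $N$ uses the first rule that applies:
\begin{enumerate}[noitemsep]
\item if the opponent has just claimed a cell of a pair whose other cell is empty, claim that other cell;
\item cover, if possible;
\item play in a column that is not reserved, if possible;
\item choose two twins that are both reserved, release one of them, and play in it.
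\end{enumerate}
In a reserved column, the opponent plays the odd rows and $N$ plays the even rows.

We check that rule 4 can be followed. Call a column \emph{lonely} if it is reserved and not full, while its twin has been released. Only rule 4 creates lonely columns. Assume inductively that there is at most one when rule 4 is needed. At that moment, all empty cells are in reserved columns, and each non-full reserved column has an odd number of them. Hence the number of non-full reserved columns is even and positive. Those that are not lonely come in twins. Therefore no column is lonely, rule 4 can be applied, and exactly one column is lonely afterwards.

At the end, at least one of any two twins is still reserved, and $N$ owns all its even rows. This blocks the horizontal lines in even rows and, by Remark~\ref{rem:parity}, the diagonals. The pairs block row 1. Finally, every token of the opponent in rows $2,\dots,h-1$ is covered. So the opponent has no vertical line, and Lemma~\ref{lem:shadow} applies to any horizontal line of the opponent in an odd row above the first.
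\end{proof}

\section{Boards of even height}\label{sec:even}

\begin{theorem}\label{thm:main}
Let $k\in\{6,8\}$. If $h\geq k$ is even and $w\geq4k+70$, then Bob wins Connect-$k$.
\end{theorem}

Together with Theorem~\ref{thm:odd}, this solves Connect-8 on large boards.

\begin{corollary}
For $w\geq102$ and $h\geq7$, Connect-8 is a second player win if $h$ is even, and a draw if $h$ is odd.
\end{corollary}

We assume the hypotheses of Theorem~\ref{thm:main} for the rest of this section.

\subsection{Standard answers}

Bob maintains a family of disjoint \emph{pairs} of cells. Both cells of a pair are playable when the pair is introduced. To \emph{pair two columns} means to pair their bottom cells, and a pair is omitted if one of its columns is off the board. Bob's \emph{standard answer} is given by the first rule that applies:
\begin{enumerate}[label=(S\arabic*),noitemsep]
\item if Alice has claimed a cell of a pair whose other cell is empty, claim that other cell;
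\item if Alice has not filled a column, cover;
\item play in any column of odd level.
\end{enumerate}
On Bob's turn the number of tokens is odd, so some column has odd level, and it is not full because $h$ is even. Thus a standard answer always exists.

A column is \emph{clean} if its level is even, its tokens in odd rows are Alice's, and its tokens in even rows are Bob's. In particular, empty columns are clean. Under standard answers, a clean column that meets no pair is clean again after each move of Bob, and Bob gets a cell of every pair.

A \emph{comb} is a set of $k/2$ columns of the board of the form $\{v,v+2,\dots,v+k-2\}$. Every window is the union of two combs. By Remark~\ref{rem:parity}, the cells of a diagonal that lie in even rows occupy a comb.

\begin{lemma}\label{lem:safe}
Suppose that, when the board is full, Bob owns a line and the following conditions hold:
\begin{enumerate}[label=(\alph*),noitemsep]
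\item Bob owns a bottom cell in every window;
\item every comb contains a clean column;
\item every token of Alice in rows $2,\dots,h-1$ has been covered.
\end{enumerate}
Then Bob has won.
\end{lemma}

\begin{proof}
A line of Alice is not contained in row 1, by (a). It is neither diagonal nor contained in an even row, by (b). It is not vertical, by (c). So it lies in an odd row above the first. By (c), all its tokens rest on tokens of Bob, and Lemma~\ref{lem:shadow} applies.
\end{proof}

\subsection{Building seven posts}

There are at least $2k+35$ columns on one side of Alice's first token. After reflecting the board and renumbering the columns, we may assume that this token is in column
\[ p=-2k-1 \]
and that all columns from $p$ to $34$ exist. Bob pairs the columns $p+1$ and $p+2$, and he pairs $p-4j$ and $p-4j+1$ for each $j\geq1$. He will add no other pair to the left of column $-k$.

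Bob now goes through seven \emph{stages}, numbered $0,\dots,6$. Stage $i$ is devoted to a column $y_i$, called a \emph{post}, where
\[ (y_0,\dots,y_6)=(-k,\ 0,\ 12-k,\ 12,\ 24-k,\ 24,\ 36-k). \]
Consecutive posts are at distance at most $k$. To each stage we associate two windows:
\[
L_0=[y_0-k+2,\,y_0+1],\qquad L_i=[y_{i-1}+1,\,y_{i-1}+k]\ \ (i\geq1),\qquad R_i=[y_i-1,\,y_i+k-2].
\]
Both $L_i$ and $R_i$ lie in $[p+3,34]$, contain $y_i$, and contain no earlier post.

During stage $i$, a column is \emph{open} if it lies to the left of $-k$, or if it belongs to $(L_j\cap R_j)\setminus\{y_j\}$ for some $j\leq i$. A column that is neither open nor one of $y_0,\dots,y_i$ is \emph{guarded}. Table~\ref{tab:posts} lists the columns that ever become open. No post is among them.

\begin{table}[htb]
\centering
\begin{tabular}{|c|l|l|}
\hline
$k$ & Posts & Open columns to the right of $-k$ in stage 6\\ \hline\hline
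6 & $-6,0,6,12,18,24,30$ & $-5,-1,5,11,17,23,29$\\ \hline
8 & $-8,0,4,12,16,24,28$ & $-7,-1,3,[5,8],11,15,[17,20],23,27,[29,32]$\\ \hline
\end{tabular}
\caption{Posts and open columns.}
\label{tab:posts}
\end{table}

Bob begins stage $i$ by playing $(y_i,1)$. In particular, his first move of the game is $(-k,1)$. He then proceeds as follows.
\begin{itemize}[noitemsep]
\item If Alice plays in $y_i$ or in an open column, without filling it, he answers by (S1) or (S2).
\item If Alice fills $y_i$, the stage ends. For $i<6$, his next move begins stage $i+1$.
\item If Alice fills another column or plays in a guarded column, we say that she \emph{deviates}. Bob then switches to the strategy of Lemma~\ref{lem:deviate} below.
\end{itemize}

As long as Alice has not deviated, the following holds on each of her turns during stage $i$. The earlier posts are full, and Bob owns all their odd rows. Column $y_i$ has odd level, and its tokens in odd rows are Bob's. Every other column, apart from $p$ and the paired columns, is clean. All guarded columns are empty.

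In every continuation described below, Bob gets a cell of each pair, and the unpaired columns other than $p$ to the left of $-k$ remain clean. We can therefore deal with the left part of the board once and for all.

\begin{lemma}\label{lem:left}
At the end of the game, Bob owns a bottom cell in every window whose first column is at most $-k$, and every comb whose first column is less than $-k$ contains a clean column.
\end{lemma}

\begin{proof}
Let $u$ be the first column of the window. If $u\leq p-4$, the window contains $p-4j$ and $p-4j+1$ for some $j\geq1$. If $p-3\leq u\leq p+1$, it contains $p+1$ and $p+2$. If $p+2\leq u\leq -k$, it contains the post $-k=p+k+1$.

Let $v$ be the first column of the comb. If $v<p$, then $v$ or $v+2$ is an unpaired column to the left of $p$. If $p\leq v<-k$, then one of $v,v+2,v+4$ lies in $[p+3,-k-1]$.
\end{proof}

\subsection{Alice cannot deviate}

\begin{lemma}\label{lem:deviate}
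If Alice deviates during one of the seven stages, then Bob wins.
\end{lemma}

\begin{proof}
Suppose that Alice deviates in column $z$ during stage $i$, and write $y=y_i$. Either $z$ is guarded, or Alice has filled it. In the latter case it was not clean, so $z\leq p+2$. In both cases $z\notin L_i\cap R_i$.

Let $G=R_i$ if $z<y$, and $G=L_i$ if $z>y$. Since $L_i\cap R_i=[y-1,\max L_i]$, we have $z\notin G$. Let $g$ be the last column of $G$. All columns of $G\setminus\{y\}$ are clean, and all columns to the right of $g$, except possibly $z$, are empty. Choose a residue $\rho$ modulo 3 according to the following exhaustive list of cases:
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Case & Value of $g$ & Choice of $\rho$\\ \hline\hline
$z<y$ & $y+k-2$ & $\rho\equiv g$\\ \hline
$z>y$ & $y$ or $y+1$ & $\rho\not\equiv z$ and $\rho\not\equiv y$\\ \hline
$z>y$, $k=8$ & $y+4$ & $\rho\not\equiv z$ and $\rho\not\equiv g+1$\\ \hline
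\end{tabular}
\end{center}
List in increasing order the columns to the right of $g$ that are different from $z$ and not congruent to $\rho$. Bob pairs the first with the second, the third with the fourth, and so on. He then plays in column $y$, and gives standard answers for the rest of the game.

His move in column $y$ is in some even row $r$. The other columns of $G$ remain clean, so he eventually owns row $r$ across $G$, which is a line. It remains to verify the conditions of Lemma~\ref{lem:safe}. Condition (c) holds because Alice's deviation was in row 1 or row $h$, and all pairs lie in row 1.

\emph{Condition (a).} Let $u$ be the first column of a window. By Lemma~\ref{lem:left}, we may assume that $u>-k$.
\begin{itemize}
\item If $u\leq y$, the window contains one of $y_0,\dots,y_i$, whose bottom cell is Bob's.
\item If $y<u\leq g$, the window contains $[g+1,y+k]$. We claim that this interval contains at least two listed columns, and hence the first new pair. When $z<y$, it consists of $g+1$ and $g+2$, which are both listed. When $g=y+1$, it has at least five columns, of which at least three are not congruent to $\rho$. In the last case of the table, it has four columns, of which only one is congruent to $\rho$. In these last two cases, removing $z$ leaves at least two listed columns.
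\item If $u>g$, the window has at least four columns not congruent to $\rho$. So it contains three consecutive members of the list, two of which are paired together.
\end{itemize}

\emph{Condition (b).} By Lemma~\ref{lem:left}, we only consider combs whose first column is at least $-k$. The columns to the right of $g$ that are congruent to $\rho$ remain clean.
\begin{itemize}
\item Suppose that the comb lies in $[-k,g]$. All columns there remain clean, except $y_0,\dots,y_i$ and possibly $z$. A comb contains at most one post if $k=6$, and at most two if $k=8$. So at least one of its $k/2$ columns is clean.
\item Suppose that the comb lies to the right of $g$. Its first three columns represent all residues modulo 3, so one of them is clean.
\item Otherwise, the comb contains $g-1$ or $g$. This column is clean unless it is $y$, which can only happen in the second case of the table. If the comb then contains $y-2\in G$, we are done. If not, it starts with $y,y+2,y+4$. Both $y+2$ and $y+4$ are to the right of $g$, and one of them is congruent to $\rho$, because $\rho\not\equiv y$.\qedhere
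\end{itemize}
\end{proof}

\subsection{Three traps}

We may now assume that Alice has not deviated, and has just filled the last post. Bob owns all odd rows of all seven posts. For $t\in\{0,12,24\}$, consider the diagonal
\[ D_t=\{(t-3+r,\ r) : 1\leq r\leq k\}. \]
It fits on the board since $h\geq k$. The three columns $t-3$, $t-2$ and $t+2$ form the \emph{trap} $t$. By Table~\ref{tab:posts}, they were guarded in every stage, so they are still empty.

To \emph{arm} the trap $t$, Bob plays $(t-2,1)$ and introduces the pair
\[ \{(t-3,1),\ (t-2,2)\}. \]
Table~\ref{tab:trap} shows why the only cell of $D_t$ that is then in doubt is $(t+2,5)$. Bob will arm two traps and obtain this cell in one of them. The third trap is a spare, as Alice has time to spoil one.

\begin{table}[htb]
\centering
\begin{tabular}{|l||c|c|c|c|c|c||c|c|}
\hline
Column & $t-2$ & $t-1$ & $t$ & $t+1$ & $t+2$ & $t+3$ & $t+4$ & $t+5$\\ \hline
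Row & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
Obtained by & arming & covering & post & covering & ? & covering & post & covering\\ \hline
\end{tabular}
\caption{The diagonal $D_t$. The last two cells concern only $k=8$.}
\label{tab:trap}
\end{table}

Bob's strategy has two more phases.

\textbf{Arming phase.} Bob pairs the empty columns $35+4j$ and $36+4j$ for each $j\geq0$, and arms the trap $0$. He answers by (S1) and (S2) until Alice fills a column or plays in one of the columns
\[ 2,\quad 9,\ 10,\ 14,\quad 21,\ 22,\ 26. \]
This must happen, since these columns are empty and Bob does not play in them in the meantime. At that point, one of the traps $12$ and $24$ is still entirely empty, and Bob arms it. The columns $t+2$ of the two armed traps are the \emph{key columns}. Each has level 0 or 1.

\textbf{Final phase.} If Alice plays the bottom cell of a key column or fills a column, Bob makes a \emph{waiting move}. This means that he plays in an empty key column if there is one. Otherwise he plays in a column of odd level, avoiding the key columns if possible. He answers all other moves by (S1) and (S2).

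\begin{lemma}\label{lem:key}
At the end of the game:
\begin{enumerate}[label=(\roman*),noitemsep]
\item Bob owns $(t+2,5)$ for some armed trap $t$;
\item for each armed trap $t$, Bob owns one of $(t-3,1)$ and $(t-2,2)$, as well as rows $4,6,\dots,h$ of column $t-2$;
\item every comb contains a clean column, except possibly the combs $K_t=\{t-2,t,\dots,t+k-4\}$ of the armed traps.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that Bob plays no even row of a key column before one of the key columns is full. As long as this holds and neither key column is full, every nonempty key column has odd level on Alice's turn, and also whenever a waiting move is due. In particular, Bob's covering moves in these columns are in odd rows. If a waiting move is due and a key column is empty, he plays in row 1. If neither is empty, both have odd level. The total number of tokens being odd, a third column has odd level, so he plays outside the key columns. This proves the claim. In the key column that is filled first, Alice therefore plays all the even rows, and Bob gets rows $3,5,\dots,h-1$ by covering.

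(ii) Bob gets one of the two cells by (S1), or earlier by a waiting move in $(t-2,2)$. If Alice plays $(t-2,2)$, he answers in column $t-3$. Thus, whoever plays $(t-2,2)$, column $t-2$ has level 2 on Alice's next turn. From then on, Bob only covers in that column.

(iii) By Lemma~\ref{lem:left}, we only consider columns from $-k$ onwards. Those that may fail to be clean are the posts, the columns of the two armed traps, at most one column of the unarmed trap, and the columns $35+4j$ and $36+4j$.

The odd ones are among $-3,9,21,35,39,43,\dots$. No two of these differ by 2, so every comb of odd columns contains a clean column. The even ones are among
\begin{align*}
k=6:&\quad -6\mid -2,0,2\mid 6\mid 10,12,14\mid 18\mid 22,24,26\mid 30\mid 36\mid 40\mid\cdots\\
k=8:&\quad -8\mid -2,0,2,4\mid 10,12,14,16\mid 22,24,26,28\mid 36\mid 40\mid\cdots
\end{align*}
where each bar stands for at least one clean even column. So a comb without a clean column is one of $K_0$, $K_{12}$, $K_{24}$. If the trap $t$ is not armed, then $t-2$ or $t+2$ is a clean column of $K_t$.
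\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bob follows the strategy above. By Lemma~\ref{lem:deviate}, we may assume that Alice never deviates. For the trap $t$ given by Lemma~\ref{lem:key}(i), Bob owns all of $D_t$: its cells in even rows lie in clean columns, and its other cells are accounted for in Table~\ref{tab:trap}.

It remains to show that Alice does not complete a line first. Her only uncovered tokens in rows $2,\dots,h-1$ are of the form $(t-2,2)$ with $t$ armed. Hence a token of Alice in row 3 or above rests on a token of Bob, unless it is $(t-2,3)$ with $t$ armed. In particular, she has no vertical line. Let $\ell$ be a line owned by Alice.

\begin{itemize}
\item The line $\ell$ is not in row 1. Windows starting at or before $-k$ are handled by Lemma~\ref{lem:left}. Those starting in $[-k,36-k]$ contain a post. Every later window contains $35+4j$ and $36+4j$ for some $j\geq0$.

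\item The line $\ell$ is not in an even row, since its window contains a comb of odd columns, and therefore a clean column.

\item Suppose that $\ell$ is in an odd row above the first. For $t\in\{0,12,24\}$, a window containing $t-2$ also contains one of the posts $t-k$ and $t$, whose odd rows are Bob's. So $\ell$ avoids every column $t-2$, and all its tokens rest on tokens of Bob.

\item Suppose that $\ell$ is diagonal. By Lemma~\ref{lem:key}(iii), its cells in even rows occupy $K_t$ for some armed trap $t$. By Lemma~\ref{lem:key}(ii), its cell in column $t-2$ is $(t-2,2)$. As $\ell$ also meets column $t$, it rises to the right. Alice does not own both $(t-3,1)$ and $(t-2,2)$, so $(t-2,2)$ is the lowest cell of $\ell$. This token rests on Bob's token $(t-2,1)$. The next token of $\ell$ is $(t-1,3)$, and the others are higher, so they all rest on tokens of Bob as well.
\end{itemize}
In the last two cases, Lemma~\ref{lem:shadow} shows that Bob completed a line before Alice completed $\ell$. Hence Bob wins.
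\end{proof}

\section{Conclusion and future work}

For $k=6$ and $k=8$, moving last on a large board of even height is enough to win Connect-$k$. We have not tried to minimize the width in Theorem~\ref{thm:main}. The following cases are not settled here.

\begin{itemize}
\item For Connect-4 itself, our method breaks down at the start: there is no analogue of Theorem~\ref{thm:block} to protect the rest of the board while Bob attacks.
\item For even $h$ and $k\in\{5,7\}$ or $k\geq9$, we only prove that Bob does not lose. For odd $k$, the trap also gives Alice a diagonal, running just below Bob's. For larger even $k$, it would require more posts close together than our stages provide. It would be particularly interesting to know whether Bob wins Connect-5 on all large boards of even height.
\item For odd $h$ and $k\in\{5,6,7\}$, we only prove that the last player does not lose. Deciding the case $k=6$ would complete the solution of Connect-6 on large boards.
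\end{itemize}

\end{document}
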